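# CSMA over Independent Fading Channels: Product Form and the Price of Limited Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Shin and Yi showed that channel-aware CSMA with a limited backoff rate supports at least a fraction $1/\chi$ of the capacity region, where $\chi$ is the chromatic number of the interference graph. We study how much more is possible when links fade independently and carrier sensing is ideal. Let $\Delta$ be the maximum degree and $\kappa$ the ratio of the backoff rate to the per-link channel speed. We give a channel-aware CSMA algorithm whose schedule has an exact product-form stationary distribution at every $\kappa$. For Markov channels of bounded memory, which include all ON/OFF channels, and $\kappa\le(\ln\Delta)^{-1-\varepsilon}$, we prove that the best fraction of the capacity region that can be guaranteed on every graph is
$$\Theta\left(\frac1\Delta+\frac{\kappa\ln(1/\kappa)}{\ln\Delta}\right).$$
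For ON/OFF channels we also treat the sum throughput at every $\kappa$. The best guaranteed fraction is $\Theta(1/\Delta+\kappa)$ up to $\kappa=1/\ln\Delta$, and it stays at $(\ln\Delta)^{-1+o(1)}$ for every larger $\kappa$ that is independent of the network size. The upper bounds allow unlimited memory and message passing between neighbors at backoff instants.

## I. Introduction

### A. Motivation

On static channels, CSMA matches the throughput of Max-Weight scheduling [3] on every interference graph [4], [5]. It may need a long time to find good schedules, but this affects only delay. Under fading, good schedules expire, and a slow search loses throughput.

Yun, Shin and Yi [1] studied this loss for channel-aware CSMA (A-CSMA), in which a link's backoff and holding rates are functions of its current channel. They proved throughput optimality with a backoff rate that is doubly exponential in the number of links. For a limited backoff rate, they guaranteed the fraction $\max\{\min_i\mathbb Ec_i,\,1/\chi\}$ of the capacity region, where $c_i\in[0,1]$ is the channel rate of link $i$.

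This last guarantee comes from imitating an algorithm that ignores the channel. It does not improve with the backoff rate, and it can be of order $1/\Delta$ when good channel states are rare. We ask how much throughput a given backoff rate can secure on an arbitrary graph.

### B. Our Contribution

We assume throughout that different links fade independently. As in [1], carrier sensing is perfect and instantaneous, and we make no claim about delay.

***C1 – Product form at any channel speed.*** We introduce resting CSMA (R-CSMA), in which a link waits for its channel to decorrelate between two examinations. For any finite-state irreducible Markov channels, its stationary schedule is exactly a hard-core distribution (Theorem II.1).

***C2 – Throughput guarantees.*** On ON/OFF channels with $\kappa\ge1$, R-CSMA attains a fraction $\Omega(\ln\ln\chi/\ln\chi)$ of the maximum sum throughput on every graph (Theorem III.1). For channels of bounded memory, a queue-based version supports an explicit fraction of the whole capacity region (Theorem IV.1). It uses each link's own channel statistics, a common random seed and infrequent messages between neighbors, but not the arrival rates.

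***C3 – Limits.*** Together with the $1/\chi$ guarantee of [1], our bound for the capacity region is optimal up to a constant when $\kappa\le(\ln\Delta)^{-1-\varepsilon}$. Moreover, no size-independent backoff rate guarantees more than $O((\ln\ln\Delta)^2/\ln\Delta)$ of the sum throughput (Theorems V.1 and V.2, Corollary V.1). Both bounds cover all algorithms of Definition II.1. For A-CSMA with fixed functions, $1/\chi$ cannot be improved without an exponential backoff rate (Proposition V.1).

The main obstacle identified in [1] is that the joint process of schedules and channels is not reversible. For **C1**, we arrange that the outcome of each examination is independent of the past. The channel then drops out of the dynamics of the schedule, although links start transmitting only in chosen channel states.

For **C2**, we observe that the partition function of the resulting distribution is the average, over channel states, of a partition function containing the Max-Weight schedule. Hence its logarithm dominates the expected Max-Weight value.

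For **C3**, we use two constructions. In the first, many links of small weight must be silent together before a link of large weight can start. In the second, a good schedule solves a random constraint satisfaction problem that local algorithms cannot solve.

### C. Related Work

An earlier version of [1] considered independent ON/OFF channels [2]. Fast backoff rules for a single collision domain are analyzed in [6], [7]. The distributed greedy scheduler of [8] handles fading on general graphs, but the worst-case ratio of greedy scheduling is also of order $1/\Delta$. We know of no published guarantee for limited-backoff CSMA on general graphs that improves on the order of the one in [1].

Several of our tools are known. The CSMA product form goes back to [9], and its insensitivity to the backoff distribution is proved in [10]. Our sampling rule is an instance of Nummelin splitting [11]. Integrating the mean occupancy to obtain a partition function is standard; see [12].

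Logarithmic ratios also govern prophet inequalities under downward-closed constraints [13]–[15]. There, one decision maker sees all earlier choices, whereas an R-CSMA link sees only whether its neighborhood is busy. Our division of weights into ranges follows [13]. Our first hard instance shares with [14] the idea that small decisions can obstruct large ones. The second uses the conflict graph of [16], the second-moment method of [17], and the overlap gap method [18], [19] in the sequential form of [20], [21].

## II. Model and Preliminaries

### A. Network Model

The $n$ links are the vertices of an interference graph $G=(V,E)$ with maximum degree at most $\Delta$ and chromatic number $\chi\le\bar\Delta:=\Delta+1$. We write $N[i]$ for link $i$ together with its neighbors. The schedule $\boldsymbol\sigma(t)$ belongs to the family $\mathcal I(G)$ of independent sets, and all links are initially silent.

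The queue $Q_i(t)$ is offered service at rate $\sigma_i(t)c_i(t)$. A link may transmit when its queue is empty. The arrival process has stationary independent increments, mean rate $\boldsymbol\lambda$ and finite variance, and is independent of the channels.

The channels $c_i(t)$ are independent, stationary, irreducible Markov chains on finite subsets of $[0,1]$, with laws $\pi_i$ and transition kernels $P^i_s$. They have *speed* $\psi$ and *memory* $\omega\ge1$ if there are numbers $0<\psi_i\le\psi$ such that $c_i$ leaves each state at rate at most $\psi_i$ and
$$P^i_s(u,v)\ge\pi_i(v)/2\qquad\text{for all }u,v\text{ and }s\ge\omega/\psi_i. \tag{1}$$
Speed is measured per link here, whereas [1] measures it for the whole network.

Any finite collection of channel types has a finite memory, regardless of the network size. An *ON/OFF* channel takes values in $\{0,1\}$. If its transition rates are $a$ and $b$, then $P_s(u,v)\ge(1-e^{-(a+b)s})\pi(v)$. Taking $\psi_i=\max\{a,b\}$ shows that it has memory $1$.

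### B. Scheduling, Rate Region and Metric

The capacity region $\boldsymbol\Lambda$ consists of the nonnegative vectors dominated by $[\mathbb E c_i\rho_i]$ for some random schedule $\boldsymbol\rho$ depending on the channel vector. Strict domination defines $\boldsymbol\Lambda^o$. An algorithm is *rate-stable* if $\boldsymbol Q(t)/t\to0$ almost surely.

For nonnegative random variables $X=[X_i]$, put
$$\mathrm{OPT}(X)=\mathbb E\max_{I\in\mathcal I(G)}\sum_{i\in I}X_i.$$
This functional is subadditive, and for $\boldsymbol w\ge0$,
$$\max_{\boldsymbol\lambda\in\boldsymbol\Lambda}\boldsymbol w\cdot\boldsymbol\lambda=\mathrm{OPT}([w_ic_i]),\qquad \sum_i\mathbb EX_i\le\chi\,\mathrm{OPT}(X). \tag{2}$$
The inequality follows by summing over color classes. The *sum capacity* is $\mathrm{OPT}([c_i])$. The *sum throughput* of an algorithm is the long-run average of $\mathbb E\sum_i\sigma_i(t)c_i(t)$.

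**Definition II.1.** In a *$\phi$-limited algorithm*, each link has an independent Poisson clock of rate $\phi$.

- A link may start transmitting only when its clock rings, and only if no neighbor was transmitting just before. It may stop at any time.
- A link observes its own arrivals and clock. Whenever it rings or transmits, it observes its channel path up to that time.
- When a link rings, it may also read everything its neighbors know.

Memory, computation, common randomness and prior knowledge of the network are unrestricted. We put $\kappa=\phi/\psi$.

In A-CSMA [1], link $i$ attempts at rate $f_i(c_i)$ and stops at rate $g_i(c_i)$. By thinning, this is $\phi$-limited whenever $f_i\le\phi$. It remains so if the functions adapt to the link's queue or carrier-sensing history.

**Definition II.2.** Fix $\omega$, and consider all networks of maximum degree at most $\Delta$, speed $\psi$ and memory $\omega$.

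- $\alpha^*(\Delta,\kappa)$ is the supremum of the $\alpha$ such that, in every such network, each $\boldsymbol\lambda\in\alpha\boldsymbol\Lambda^o$ admits a rate-stable $\phi$-limited algorithm.
- $\beta^*(\Delta,\kappa)$ is the supremum of the fractions of the sum capacity that $\phi$-limited algorithms attain in every such network with ON/OFF channels.

Clearly $\alpha^*\le\beta^*$. Also $\alpha^*\ge1/\bar\Delta$, by serving the color classes in turn for long periods, or by [1, Theorem V.1].

### C. Resting CSMA Algorithms: R-CSMA

Put
$$\theta=\frac1{\omega+1/\kappa}\le1,\qquad T_i=\frac1{\theta\psi_i}-\frac1\phi\ \ge\ \frac{\omega}{\psi_i}.$$
Link $i$ has two parameters: a *band* $B_i$ of channel states and an *intensity* $x_i>0$. It moves between three phases.

1. **Resting.** The link ignores its clock for time $T_i$ and then becomes ready.
2. **Ready.** The link waits for the next ring. Let $u$ be its channel state when the rest began, $s$ the time elapsed since then, and $v$ its present state. It attempts with probability
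$$\mathbf 1_{\{v\in B_i\}}\cdot\frac{2x_i}{2x_i+\theta}\cdot\frac{\pi_i(v)}{2P^i_s(u,v)}, \tag{3}$$
which is at most one by (1). If it attempts and no neighbor is transmitting, it becomes active. Otherwise it begins a new rest.
3. **Active.** The link transmits for an exponential time of rate $g_i=\theta\psi_i/(2x_i+\theta)$ and then begins a new rest.

This algorithm is $\phi$-limited.

**Theorem II.1 (Product form).** *Under R-CSMA, the stationary distribution of the schedule is*
$$\mu(I)\ \propto\ \prod_{i\in I}z_i,\qquad I\in\mathcal I(G),\qquad z_i=x_i\pi_i(B_i).$$
*Define $s_i=0$ if $B_i$ is empty, and otherwise*
$$s_i=\mu(\sigma_i=1)\cdot\mathbb E[c_i\mid c_i\in B_i]\cdot\frac{\theta}{2(x_i+\theta)}. \tag{4}$$
*If all links begin a rest at the start of an interval of length $F$, then, whatever the past, link $i$ is offered expected service at least $Fs_i-C_0$ in that interval. The constant $C_0$ depends only on the network, on $\phi$, and on an upper bound for the intensities.*

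*Proof.* From the beginning of a rest of link $i$ until its next examination, no action in the network depends on the evolution of $c_i$. Given all that has happened, the examined state therefore has law $P^i_s(u,\cdot)$. By (3), the link attempts in state $v\in B_i$ with conditional probability $x_i\pi_i(v)/(2x_i+\theta)$. Thus it attempts with the constant probability
$$a_i=\frac{x_i\pi_i(B_i)}{2x_i+\theta},$$
and each transmission starts in a state of law $\pi_i(\cdot\mid B_i)$. In particular, the phases and residual rest times form a Markov process by themselves.

Give link $i$ Lebesgue measure on its residual rest times $(0,T_i]$, mass $1/\phi$ on "ready", and mass $a_i/g_i$ on "active". Restrict the product of these measures to configurations whose active links form an independent set. To check invariance, fix the states of all links other than $i$. A unit flow passes through the rest interval and through "ready".

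- If a neighbor is active, all of this flow returns to the start of the rest interval.
- Otherwise a flow $a_i$ enters "active", a flow $g_i\cdot a_i/g_i=a_i$ leaves it, and again a total of one returns to rest.

So the transitions of each link preserve the measure. The ratio of active to inactive mass is $(a_i/g_i)/(T_i+1/\phi)=z_i$, which gives $\mu$.

From any state, there is a probability bounded below that all active links stop within one time unit and no clock rings for time $1+\max_iT_i$. All links are then ready. Hence the stationary law is unique, and convergence to it is exponential, uniformly over bands and bounded intensities.

It follows that link $i$ makes at least $Fg_i\mu(\sigma_i=1)-O(1)$ starts in expectation. After a start in state $v$, it is served at rate $v$ until it stops or its channel moves. This takes mean time at least $1/(g_i+\psi_i)$. Cutting the last transmission at the end of the interval costs $O(1)$. Since $g_i/(g_i+\psi_i)=\theta/(2(x_i+\theta))$, we obtain (4). ∎

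The product form concerns the schedule alone, so it is consistent with the non-reversibility result of [1, Theorem II.1].

## III. Achievable Sum Throughput of R-CSMA

**Theorem III.1.** *Suppose the channels are ON/OFF, so that $\theta=\kappa/(1+\kappa)$, and let $\ell=\ln(4\chi)$. For every interference graph, there is a common intensity $x_i=y$ such that R-CSMA with bands $B_i=\{1\}$ attains at least the fraction*
$$\frac{\ln(1+\theta\ell)}{12\,\ell}$$
*of the sum capacity.*

### A. Proof of Theorem III.1

The theorem follows from a weighted statement, which we also need in Section IV.

**Lemma III.1.** *Let $W,Y\ge1$. Suppose that weights $w_i$ and bands $B_i$ satisfy $w_iv\in[1/W,1]$ for all $v\in B_i$, and put $X_i=w_ic_i\mathbf 1_{\{c_i\in B_i\}}$. Draw $y$ from the density proportional to $1/\theta+W/y$ on $[1/(4\chi),Y]$, and set $x_i=y\,\mathbb E[X_i\mid c_i\in B_i]$. Then*
$$\mathbb E_y\sum_iw_is_i\ \ge\ \frac{\ln(1+Y)}{4\,\big(Y/\theta+W\ln(4\chi Y)\big)}\ \mathrm{OPT}(X). \tag{5}$$
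*Here $\chi$ may be any upper bound on the chromatic number.*

Apply the lemma with $w_i=W=1$ and $Y=\max\{1,\theta\ell\}$.

- If $\theta\ell\ge1$, the denominator in (5) is $4(2\ell+\ln Y)\le12\ell$.
- If $\theta\ell<1$, the coefficient in (5) is at least $(\theta\ln2)/8\ge\theta/12\ge\ln(1+\theta\ell)/(12\ell)$.

Some value of $y$ does at least as well as the average. ∎

### B. Proof of Lemma III.1

Our choice gives $z_i=y\,\mathbb EX_i$. The normalizing constant of $\mu$ is therefore
$$Z(y)=\sum_{I\in\mathcal I(G)}\prod_{i\in I}y\,\mathbb EX_i,\qquad\text{and}\qquad\sum_i\mu(\sigma_i=1)=y\,(\ln Z)'(y).$$
For a nonempty band, let $\bar X_i=\mathbb E[X_i\mid c_i\in B_i]\ge1/W$. By (4),
$$w_is_i=\frac{\mu(\sigma_i=1)}{2(y/\theta+1/\bar X_i)}\ge\frac{\mu(\sigma_i=1)}{2(y/\theta+W)}.$$
The density of $y$ is $(y/\theta+W)/(\Gamma y)$ with $\Gamma\le Y/\theta+W\ln(4\chi Y)$. Summing over $i$ and integrating,
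$$\mathbb E_y\sum_iw_is_i\ge\frac{\ln Z(Y)-\ln Z(1/(4\chi))}{2\Gamma}. \tag{6}$$

By (2), $\ln Z(1/(4\chi))\le\sum_i\mathbb EX_i/(4\chi)\le\mathrm{OPT}(X)/4$.

To bound $Z(Y)$, let $I^*$ be a maximum-weight independent set for the random weights $X$. The $X_i$ are independent, and every subset of $I^*$ lies in $\mathcal I(G)$. Hence
$$Z(Y)=\mathbb E\sum_{I\in\mathcal I(G)}\prod_{i\in I}YX_i\ \ge\ \mathbb E\prod_{i\in I^*}(1+YX_i)\ \ge\ (1+Y)^{\mathrm{OPT}(X)}.$$
The last step uses $1+Yx\ge(1+Y)^x$ on $[0,1]$ and Jensen's inequality. Since $1/4\le\frac12\ln(1+Y)$, substitution in (6) gives (5). ∎

## IV. Dynamic R-CSMA

We now use queue lengths as weights. They may differ by arbitrary factors, so we serve one range of weights at a time in each neighborhood.

### A. Queue-based Algorithm

Fix $W\ge2$ and put $L=\lceil\log_W(2\bar\Delta^3)\rceil+1$. Divide time into frames, where frame $j$ starts at $t_j$ and has length $j$. Within this frame, treat $Q_i=Q_i(t_j)$ as a constant and put
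$$X_i=Q_ic_i,\qquad m_i=\mathbb EX_i,\qquad m_i^*=\max_{l\in N[i]}m_l.$$
Link $i$ learns $m_i^*$ at its first ring in the frame. A channel state $v$ of link $i$ is

- *high* if $Q_iv>\bar\Delta m_i$;
- *middle* if $m_i^*/(2\bar\Delta^2)<Q_iv\le\bar\Delta m_i$;
- *low* otherwise.

The *index* of a middle state is $\lceil\log_W(Q_iv)\rceil$. Two middle values at the same link or at adjacent links have ratio less than $2\bar\Delta^3$. Their indices therefore differ by less than $L$, and so
$$\text{two such indices that agree modulo }L\text{ are equal.} \tag{7}$$

At time $t_j$, all links stop and begin a rest. A common fair coin selects one of two modes for the frame.

- **High mode.** $B_i$ is the set of high states, and $x_i=\theta/2$.
- **Middle mode.** The links draw a common uniform residue $r$ modulo $L$, and a common $y$ as in Lemma III.1 with $Y=1$. The band $B_i$ is the set of middle states whose index is congruent to $r$. By (7), these states share one index $b_i$. The intensity is $x_i=yW^{-b_i}\mathbb E[X_i\mid c_i\in B_i]$.

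A link with an empty band stays silent.

**Theorem IV.1.** *For every interference graph and all independent channels of speed $\psi$ and memory $\omega$, this algorithm is rate-stable for every $\boldsymbol\lambda\in\alpha\boldsymbol\Lambda^o$, where*
$$\alpha=\frac1{24\,L\,\big(\omega+1/\kappa+W\ln(4\chi)\big)}.$$

### B. Proof of Theorem IV.1

Split $X=X^{\rm high}+X^{\rm mid}+X^{\rm low}$ according to the channel state. Low values are at most $m_i^*/(2\bar\Delta^2)$. By (2), $\sum_im_i^*\le\bar\Delta\sum_im_i\le\bar\Delta^2\,\mathrm{OPT}(X)$. Therefore
$$\sum_i\mathbb EX_i^{\rm high}+\mathrm{OPT}(X^{\rm mid})\ge\tfrac12\mathrm{OPT}(X). \tag{8}$$

In the high mode, Markov's inequality gives $\pi_i(B_i)\le1/\bar\Delta$, so $z_i\le1/(2\bar\Delta)$. The product form gives
$$\mu(\sigma_i=1)=z_i\,\mu(N[i]\text{ is silent}).$$
This is at most $z_i$, and a union bound then shows that it is at least $z_i/2$. By (4),
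$$\sum_iQ_is_i\ge\frac\theta{12}\sum_i\mathbb EX_i^{\rm high}.$$

In the middle mode, (7) shows that participating links with different indices are not adjacent. Thus $\mu$ factorizes over the groups of equal index. Apply Lemma III.1 to the group of index $b$ with weights $W^{-b}Q_i$, multiply by $W^b$, sum over $b$, and average over $r$. Subadditivity of $\mathrm{OPT}$ and $(\ln2)/4\ge1/6$ give
$$\mathbb E_{r,y}\sum_iQ_is_i\ge4\alpha\,\mathrm{OPT}(X^{\rm mid}).$$
Since $L\ge2$, we have $\theta/12\ge4\alpha$. Averaging the two modes and using (8),
$$\mathbb E\sum_iQ_is_i\ge\alpha\,\mathrm{OPT}(X). \tag{9}$$

Choose $\delta>0$ with $\boldsymbol\lambda+\delta\mathbf 1\in\alpha\boldsymbol\Lambda$. Let $A_i$ and $S_i$ be the arrivals and the offered service in frame $j$. All intensities are at most one, so Theorem II.1, (2) and (9) give
$$\mathbb E\Big[\sum_iQ_i(A_i-S_i)\,\Big|\,\text{past}\Big]\le(C_0-\delta j)\sum_iQ_i.$$
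Also $Q_i(t_{j+1})\le(Q_i-S_i)^++A_i$. Hence there is a constant $C$ such that, for all $j\ge C_0/\delta$,
$$\mathbb E\big[\|\boldsymbol Q(t_{j+1})\|^2\mid\text{past}\big]\le\|\boldsymbol Q(t_j)\|^2+Cj^2.$$
Thus $\mathbb E\|\boldsymbol Q(t_j)\|^2=O(j^3)$, while $t_j\sim j^2/2$. The sequence
$$\frac{\|\boldsymbol Q(t_j)\|^2}{t_j^2}+C\sum_{l\ge j}\frac{l^2}{t_{l+1}^2}$$
is eventually a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely. Finally, $Q_i(t)\le Q_i(t_{j+1})+j$ throughout frame $j$, which proves rate stability. ∎

## V. Limits of Algorithms with Limited Backoff Rate

**Theorem V.1 (Slow backoff).** *Let $\Delta\ge8$. For every $\kappa$, we have $\beta^*(\Delta,\kappa)\le2(1/\Delta+\kappa)$. If $\kappa\le1/\ln\Delta$, then*
$$\alpha^*(\Delta,\kappa)\le\frac2\Delta+\frac{650\,\kappa\ln(1/\kappa)}{\ln\Delta}.$$
*Both bounds hold even if every observation is shared instantly with all links.*

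**Theorem V.2 (Saturation).** *There is an absolute constant $C$ such that, for all large $\Delta$ and every finite $\kappa$,*
$$\alpha^*(\Delta,\kappa)\le\beta^*(\Delta,\kappa)\le C\,\frac{(\ln\ln\Delta)^2}{\ln\Delta}.$$

**Corollary V.1.** *Fix $\varepsilon>0$ and $\omega\ge1$. The following hold for large $\Delta$.*

*(a) If $\kappa\le(\ln\Delta)^{-1-\varepsilon}$, then, with constants depending only on $\varepsilon$ and $\omega$,*
$$\alpha^*(\Delta,\kappa)=\Theta\left(\frac1\Delta+\frac{\kappa\ln(1/\kappa)}{\ln\Delta}\right).$$

*(b) If $\kappa\le1/\ln\Delta$, then $\beta^*=\Theta(1/\Delta+\kappa)$. Uniformly over $\kappa\ge1/\ln\Delta$, we have $\beta^*=(\ln\Delta)^{-1+o(1)}$. For $\kappa\ge1$, the bounds on $\beta^*$ differ by a factor $O(\ln\ln\Delta)$.*

*Proof.* The upper bounds are Theorems V.1 and V.2. The lower bounds in (b) follow from Theorem III.1 and $\beta^*\ge1/\bar\Delta$.

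In (a), the bound $1/\bar\Delta$ suffices when $\kappa<1/\Delta$. Otherwise take $W=\max\{2,1/(\kappa\ln\Delta)\}$ in Theorem IV.1. Then $W\ln(4\chi)=O(1/\kappa)$ and $\ln W\ge\frac{\varepsilon}{1+\varepsilon}\ln(1/\kappa)$, so $L=O(\ln\Delta/\ln(1/\kappa))$. ∎

The last result explains why we had to leave the class of algorithms used in [1, Theorem V.1]. It is proved in the Appendix.

**Proposition V.1.** *Fix $\chi\ge2$. There are arbitrarily large networks with chromatic number $\chi$ and independent ON/OFF channels, each with a vector $\boldsymbol\lambda^*\in\boldsymbol\Lambda$, for which the following holds. If A-CSMA with fixed positive functions $f_i\le e^{o(n)}\psi$ and $g_i$ is rate-stable for $\alpha\boldsymbol\lambda^*$, then $\alpha\le1/\chi+o(1)$.*

In the proofs below, a fading channel is redrawn at the points of a Poisson process of rate $\psi$, and each draw is ON with probability $p$. A *block* is the interval between consecutive draws.

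### A. Proof of Theorem V.1

**A clique.** Take a clique of $\Delta$ links with $p=1/\Delta$. Its sum capacity exceeds $1/2$. Fix a time $t$. The expected number of links that are ON at $t$ and were transmitting when their current block began is
$$\int_0^t\psi\,p\,e^{-\psi(t-s)}\,\mathbb E\sum_i\sigma_i(s-)\,ds\ \le\ p. \tag{10}$$
Any other link that is ON and transmitting has rung in its current block. For a given link, being ON and having rung has probability at most $p\kappa$. So the sum throughput is at most $1/\Delta+\kappa$.

This proves the first bound. It also proves the second when $\ln\Delta<30\ln(1/\kappa)$.

**A tree of cliques.** In the remaining case, put
$$L=\left\lfloor\frac{\ln\Delta}{5\ln(1/\kappa)}\right\rfloor-2,\qquad\text{so that}\qquad3\le\frac{\ln\Delta}{10\ln(1/\kappa)}\le L\le\frac1\kappa.$$
Choose a prime $q\in[\kappa^{-4},2\kappa^{-4}]$ and a set $R\subset\mathbb F_q$ of size $\lfloor q/L\rfloor$. Its density $\delta=|R|/q$ lies in $[1/(2L),1/L]$.

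Take the complete $q$-ary tree with $L$ levels, and label the children of each node by $\mathbb F_q$. Each node carries a clique of $q^2$ links, labeled by $(a,b)\in\mathbb F_q^2$. Link $(a,b)$ is adjacent to all links in the subtree of child $y$ if $ay+b\in R$. There are at most $q^{L+2}\le\kappa^{-5(L+2)}\le\Delta$ links in total.

Set $p=q^{-2}$. Give a node at depth $d$, and each of its links, the weight $q^{-d}$. The nodes of each level then have total weight one.

To bound the optimum, let each node nominate a uniformly chosen ON link, if it has one. Keep the nominees that are not adjacent to any ancestor's nominee. A node keeps a nominee with probability at least $(1-1/e)(1-1/L)^{L-1}\ge1/5$. Hence
$$\mathrm{OPT}([w_ic_i])\ge L/5. \tag{11}$$
We will show that every $\phi$-limited algorithm satisfies, at every time $t$,
$$\mathbb E\sum_iw_i\sigma_i(t)c_i(t)\le13\kappa. \tag{12}$$
A rate-stable arrival vector then has $\boldsymbol w\cdot\boldsymbol\lambda\le13\kappa$. By (2) and (11), this gives $\alpha^*\le65\kappa/L$, as required.

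**Open and closed nodes.** Call a node *busy* if some link in its subtree is transmitting. Call it *closed* if at least $2L^2$ of its children are busy, and *open* otherwise. Closed nodes are busy, and leaves are always open.

For uniform $(a,b)$, the values $ay+b$ are pairwise independent. By Chebyshev's inequality, at most a fraction $1/(2L^2\delta)\le1/L$ of the links of a closed node have no transmitting neighbor.

**Hits.** By (10), links that were transmitting when their current block began contribute at most $pL\le\kappa$ to (12). Links that have rung at least twice in their current block contribute at most $L\kappa^2\le\kappa$.

Every other contributing link started at a *hit*. By this we mean a ring in a previously unobserved block that is ON and lasts until $t$.

Let $\mathcal G_s$ contain the algorithm's randomness and all arrivals, rings and redraw times up to $s$. Let it also contain the values of all blocks that have ended or been observed by time $s$, and the end times of the observed blocks. The schedule and the hits are adapted to this filtration. Given $\mathcal G_{s-}$, an unobserved current block is ON with probability $p$ and has an independent exponential residual length. Put
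$$h(s)=\kappa e^{-\psi(t-s)}\in[0,\kappa].$$
The hits of a link then have compensator at most $p\,dh$, and those of a node at most $dh$.

At a closed node, hits that can start a transmission have compensator at most $dh/L$. Over all $L$ levels, they contribute at most $\kappa$. The root contributes at most $\kappa$ as well.

**Hits at open nodes.** It remains to bound the contribution of non-root nodes whose transmission began at a hit while the node was open. Let $H_u(s)$ count the hits of $u$ up to time $s$ just before which $u$ was open. Let $K_u$ be its compensator. Let $t_u$ be the supremum of the times in $[0,t]$ at which $u$ is open.

Fix an internal node $v$. Call a child *early* if it is busy throughout $(t_v-\epsilon,t]$ for some $\epsilon>0$. Each such interval contains a time when $v$ is open, so fewer than $2L^2$ children are early.

A child whose present transmission began before $t_v$ is early, and at most one transmission begins exactly at $t_v$. The number of contributing children of $v$ is therefore at most
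$$2L^2+\sum_{u}\big(H_u(t)-H_u(t_v)\big),$$
where the sum runs over the children of $v$.

If $t_u<t_v$, then $u$ is closed throughout $(t_u,t]$, and so it is early. Consequently,
$$K_u(t)-K_u(t_v)\le\big(h(t_u)-h(t_v)\big)^+\le h(t_u)-h(t_v)+\kappa\,\mathbf 1_{\{u\text{ early}\}}.$$
The time $t_v$ is not a stopping time, so we use a maximal inequality. The martingale $U=\sum_u(H_u-K_u)$ has $\mathbb EU(t)^2\le q\kappa$. Doob's inequality gives $\mathbb E\sup_{s\le t}|U(s)|\le2\sqrt{q\kappa}$. The expected number of contributing children is thus at most
$$4L^2+4\sqrt{q\kappa}+\mathbb E\sum_u\big(h(t_u)-h(t_v)\big).$$

Multiply by the children's weight $w_v/q$ and sum over internal nodes $v$. The last term telescopes to
$$\mathbb E\Big[\sum_{\text{leaves }u}w_uh(t_u)-h(t_{\rm root})\Big]\le\kappa.$$
The other terms total at most $4L^3/q+4L\sqrt{\kappa/q}\le8\kappa$. Adding the four earlier contributions, each at most $\kappa$, proves (12). ∎

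### B. Proof of Theorem V.2

Let $k\ge4$ be the largest integer with $k^{7k}\le\Delta$, so that $k=\Theta(\ln\Delta/\ln\ln\Delta)$. Put
$$q=16k^4,\qquad p=2/q,\qquad M=\lceil2N\ln k/k\rceil,$$
where $N\to\infty$ with $k$ and $\kappa$ fixed. Note that $eN/M<k$.

Take $N$ variables with values in $[q]$, and $N$ clauses. Given permutations $\varpi_1,\dots,\varpi_k$ of $[N]$, clause $b$ contains the variables $\varpi_1(b),\dots,\varpi_k(b)$. We choose the permutations so that
$$\text{any }M\text{ clauses together contain all but fewer than }M\text{ variables.} \tag{13}$$
This is possible because uniform permutations violate (13) with probability at most
$$\binom NM^2\Big(1-\frac MN\Big)^{kM}\le\Big(\frac{eN}{M}\Big)^{2M}k^{-2M}<1.$$

A link is a clause together with an assignment to its variables. Two links are adjacent if they disagree on a shared variable. An independent set thus has at most one link per clause and extends to an assignment of all variables. The degree is at most $k^2q^k\le k^{7k}\le\Delta$, and $N\le n\le Nq^k$.

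Let $\xi\subseteq V$ contain each link independently with probability $p$. The following two lemmas are proved in Section V-C.

**Lemma V.1.** *The sum capacity is at least $N/2$.*

**Lemma V.2.** *Let $F$ assign to each subset of $V$ an independent set contained in it. Suppose that adding or removing one link changes the output in at most $n^{1/4}$ links. If $N$ is sufficiently large in terms of $k$, then $\mathbb E|F(\xi)|\le8M$.*

Fix a $\phi$-limited algorithm, put $\tau=\ln(kq^k)/\psi$, and let $t\ge\tau$. Call a link *renewed* if its channel is redrawn in $(t-\tau,t]$. The expected number of other links is $ne^{-\psi\tau}\le M$.

Condition on all randomness except the values of the blocks that renewed links occupy at time $t$. These values are independent and ON with probability $p$. After adding unused coordinates for the other links, we may regard them as $\xi$. Let $F(\xi)$ be the set of renewed links that are ON and transmitting at time $t$.

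The value at link $i_0$ can affect link $i_r$ only through a path $i_0,i_1,\dots,i_r$ whose links $i_1,\dots,i_r$ ring in that order during $(t-\tau,t]$. For $r=\lfloor\frac14\log_{\bar\Delta}n\rfloor$, the expected number of such paths is at most
$$n\,(\Delta\phi\tau)^r/r!\ \longrightarrow\ 0.$$
If there is none, each value affects at most $\bar\Delta^{r}\le n^{1/4}$ links, and Lemma V.2 applies. The exceptional event contributes $o(N)$.

For large $N$, the expected service rate at time $t$ is therefore at most $10M$, uniformly over algorithms and $t\ge\tau$. By Lemma V.1,
$$\beta^*\le\frac{20M}N=O\Big(\frac{\ln k}{k}\Big)=O\Big(\frac{(\ln\ln\Delta)^2}{\ln\Delta}\Big).\qquad∎$$

### C. Proofs of Lemmas V.1 and V.2

*Proof of Lemma V.1.* Let $Z$ count the assignments whose $N$ links are all ON. Any set $S$ of clauses contains at least $|S|$ variables, because $\varpi_1$ is injective. Two independent uniform assignments thus agree on all clauses of $S$ with probability at most $q^{-|S|}$. If they agree on exactly $J$ clauses, then
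$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,p^{-J}\le\sum_{S\subseteq[N]}(pq)^{-|S|}=(3/2)^N\le e^{N/2}.$$
So, with probability at least $e^{-N/2}$, the largest independent set of ON links has size $N$.

Changing all channels of one clause changes that size by at most one. By McDiarmid's inequality, the same probability is at most $\exp(-2(N-\mathrm{OPT})^2/N)$. Hence $\mathrm{OPT}\ge N/2$. ∎

*Proof of Lemma V.2.* Suppose $\mathbb E|F(\xi)|>8M$. Take independent copies $\xi_0,\dots,\xi_k$ of $\xi$. Walk from each copy to the next by replacing coordinates one at a time in a fixed order. Each of the $kn+1$ points of the walk has the law of $\xi$. By McDiarmid's inequality, $|F|\ge7M$ at all of them, except with probability $(kn+1)\exp(-2M^2/n^{3/2})=o(1)$.

Set $U_0=F(\xi_0)$. For $j=1,\dots,k$, continue the walk until the output first has at least $5M$ links outside $U_{j-1}$, stopping at $\xi_j$ at the latest. Call that output $I_j$, and put $U_j=U_{j-1}\cup I_j$.

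The set $U_{j-1}$ has at most $kN$ links and is independent of $\xi_j$. By Markov's inequality, the probability that $|\xi_j\cap U_{j-1}|\ge M$ for some $j$ is at most $pk^2N/M<1/4$.

Outside these exceptional events, $F(\xi_j)$ has more than $6M$ links outside $U_{j-1}$, so every stage reaches its threshold. It overshoots by at most $n^{1/4}\le M$. Thus, with probability at least $1/2$,
$$|I_j\setminus U_{j-1}|\ge5M\quad\text{and}\quad|I_j\cap U_{j-1}|\ge M\qquad(1\le j\le k). \tag{14}$$

All these sets lie in $\Xi=\bigcup_j\xi_j$, which contains each link independently with probability at most $2kp$. We bound the expected number of chains $U_0\subset\dots\subset U_k$ in $\Xi$ that arise from independent sets satisfying (14).

There are at most $(2q)^N$ choices of $U_0$. Given $U_{j-1}$, the next set is determined by three choices.

1. Choose $M$ links of $I_j\cap U_{j-1}$, in at most $\binom{kN}M\le k^{2M}$ ways.
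2. Extend them to an assignment consistent with $I_j$. By (13), there are at most $q^M$ ways.
3. Choose the $d\ge5M$ clauses of the new links, in at most $\binom Nd\le k^d$ ways.

The new links of different stages are distinct, and those of stage $j$ lie in $\Xi$ with probability at most $(2kp)^d$. Since $2k^2p=q^{-1/2}$ and $k^2=\sqrt q/4$, each stage multiplies the expectation by at most
$$(k^2q)^M\sum_{d\ge5M}q^{-d/2}\le2\cdot4^{-M}q^{-M}\le q^{-M}.$$
As $kM\ge2N$, the expected number of chains is at most $(2q)^Nq^{-kM}\le(2/q)^N<1/2$. This contradicts (14) holding with probability at least $1/2$. ∎

## VI. Conclusion

Under independent fading, a CSMA link can exploit its channel and still leave the schedule in exact product form. On ON/OFF channels, a backoff rate of $\psi/\ln\Delta$ already gives, up to a factor $(\ln\ln\Delta)^2$, the best worst-case sum throughput available at any size-independent rate. For channels of bounded memory and $\kappa\le(\ln\Delta)^{-1-\varepsilon}$, the optimal fraction of the whole capacity region is determined up to a constant.

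One range remains open. For $\kappa\ge1/\ln\Delta$, Theorems IV.1 and V.2 only place $\alpha^*$ between $\Omega((\ln\Delta)^{-2})$ and $(\ln\Delta)^{-1+o(1)}$. Our guarantees also do not cover correlated fading or collisions, and the convergence time of R-CSMA may be exponential in the network size.

## Appendix

***Proof of Proposition V.1.*** We use the bottleneck of CSMA on complete partite graphs; compare [22]. Take a complete $\chi$-partite graph. Each part has $r$ links that are always ON and one fading link with $p=1/r$, so $n=\chi(r+1)$.

To define $\boldsymbol\lambda^*$, serve a uniformly chosen part whose fading link is ON, or a uniformly chosen part if there is none. Each constant link receives rate $1/\chi$. The fading links together receive $1-(1-p)^\chi\ge\chi p(1-\chi p)$.

Suppose A-CSMA stabilizes $\alpha\boldsymbol\lambda^*$ with $\alpha\ge1/\chi$, and consider its stationary law. Fix a part, and let $\mathcal E$ be the event that all other parts are silent. The constant links of this part can start only on $\mathcal E$, and $\mathcal E$ holds whenever one of them transmits. Their balance equations therefore show that, given $\mathcal E$, they are independent and active with probabilities $f_i(1)/(f_i(1)+g_i(1))$. Each of these probabilities is at least the link's throughput, hence at least $\alpha/\chi\ge\chi^{-2}$. So
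$$\Pr[\text{all links are silent}]\le e^{-r/\chi^2}.$$

Let $J(t)$ be the part that transmitted most recently. It changes only at a start from the all-silent state. If $f_i\le\kappa\psi$, this happens at mean rate at most $n\kappa\psi e^{-r/\chi^2}$.

Let $u$ be the stationary probability that the fading link of part $J$ is ON. Channel redraws change this probability at rate $\psi(p-u)$. Stationarity thus gives $u\le p+n\kappa e^{-r/\chi^2}$. The fading links have total throughput at most $u$, so
$$\alpha\le\frac1\chi\cdot\frac{1+nr\kappa\,e^{-r/\chi^2}}{1-\chi/r}.$$
For fixed $\chi$ and $\kappa=e^{o(n)}$, the right side is $1/\chi+o(1)$. ∎
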